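# The Limits of Symmetry Exploitation in Single and Multi-Agent Partially Observable Domains with Interchangeable Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far symmetry can simplify fixed-horizon planning when there is as much of it as possible. We consider a fixed finite template instantiated with $n$ interchangeable objects, which the environment can only draw uniformly, copy and compare. Up to symmetry, such a model has a bounded number of histories. For one agent, or two zero-sum agents, its value is eventually a rational function of $n$.

For cooperating agents, we characterize the values completely up to uniform approximation. A function $f:\mathbb N\to[0,1]$ can be matched by optimal values, to every accuracy and for all large $n$, if and only if it oscillates slowly and can be approximated by the largest output of a nondeterministic $\mathrm{poly}(n)$-time machine. With unrestricted rational rewards, two agents and horizon three suffice, and neither number can be lowered. The limiting value is uncomputable. Unless 2EXP = N2EXP, there is a single template whose value cannot be approximated to within a fixed constant in time quasipolynomial in $n$. The main tool is a constant-gap version of the spectrum theorem of finite model theory.

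*Key words:* POMDP, DEC-POMDP, Symmetry, Lifted Planning, Probabilistically Checkable Proofs

## 1. Introduction

Many partially observable domains are large only because they contain many objects of one kind. A ticketing system for a thousand cities asks the same kinds of questions as one for three. One would like a planner to pay for the kinds of situations and not for the number of objects.

Doshi and Roy [10] exploited this structure in permutable POMDPs. Kang and Kim [18] showed how to find the automorphisms of general POMDPs and partially observable stochastic games (POSGs), and how to use them in dynamic programming. Their multi-agent algorithm gained at most a factor linear in the number of symmetries, and soon ran out of memory. This leaves a basic question. Is that a weakness of the algorithm, or does decentralized planning stay hard however symmetric the model is?

General hardness results for DEC-POMDPs [4, 22] do not settle this, since they write the hard instance into the model. There is also evidence for optimism: with fixed horizon and fixed local action and observation sets, planning is polynomial in the number of interchangeable *agents* [19].

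In this paper, we answer the question for interchangeable *objects*. We fix a finite template, including its horizon, and let $v_n$ be the optimal value with $n$ objects. Every permutation of the objects is an automorphism, and the number of orbits of histories is bounded independently of $n$.

Two cases behave as one would hope. For POMDPs and two-agent zero-sum POSGs, $v_n$ is eventually a rational function (Theorem 1). For teams whose observations mention only objects supplied by nature or by the first joint action, $v_n$ converges at rate $O(1/n)$ (Theorem 2).

Our main result, Theorem 4, concerns teams in which objects named by one agent can be shown to another. Two restrictions on $v_n$ are easy to see. It changes little when $n$ is multiplied by a factor near one, and it is the optimum of an NP maximization problem of size $\mathrm{poly}(n)$. We prove that, up to arbitrarily small error for large $n$, *there are no other restrictions*, even for two agents and horizon three. Uncomputability and hardness of approximation follow from the construction (Corollaries 1 and 2).

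The closest earlier result is Jaeger's lower bound for lifted probabilistic inference [15]. It uses the spectrum theorem [12, 16], which identifies the sets of sizes of finite models of first-order sentences with the sets recognizable in nondeterministic time $\mathrm{poly}(n)$. Inference can condition on a constraint holding everywhere. An episode of our models inspects only a bounded number of objects, so the same reduction gives a value gap of only $1/\mathrm{poly}(n)$. We therefore prove a spectrum theorem with a constant gap (Theorem 3). Ordinary probabilistically checkable proofs (PCPs) do not apply directly, because their verifiers compute with addresses, whereas our environment can only test objects for equality. We make the agents supply the addresses and the arithmetic, and we check both locally.

Another related work is that of Bowen, Chapman, Lubotzky and Vidick [7, 8]. They prove that the optimal value of a local test on finite permutation actions cannot be approximated by any algorithm. Uncomputability for local tests is thus not new, and their theorem offers another route to a statement like Corollary 1. Our tests may use tables of higher arity. This permits a short proof, and it lets us prescribe *which sizes* pass, as Theorem 4 requires.

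## 2. Formal Models

In this section, we define templates and record one restriction on their values.

### 2.1. Templates

A finite-horizon POSG proceeds in steps. At each step every agent chooses an action from its own history, rewards are paid, the state changes, and every agent receives a private observation. A DEC-POMDP is a POSG with a common reward, and a POMDP has one agent.

The objects are $[n]=\{1,\dots,n\}$. A *record* is a tag followed by a tuple of objects, whose length is determined by the tag. The *type* of a list of records and objects specifies its tags and which of its positions hold equal objects.

**Definition 1.** A *template* consists of a finite set of agents, a horizon $H$, an integer $d$, finite sets of tags for states, actions and observations, an initial state containing no objects, and the following rules.

- Each reward $R_i(s,\vec a)$ is a rational number depending only on the type of $(s,\vec a)$.
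- At each step, nature draws $x\in[n]^d$ uniformly. It then samples a *copy instruction* from a rational distribution depending only on the type of $(s,\vec a,x)$. The instruction gives the tags of the next state and observations. For each of their positions, it names a position of $(s,\vec a,x)$ whose object is copied there.

We write $M_n$ for the resulting model. Its value $v_n$ is the maximum expected total reward for a DEC-POMDP, and the minimax value for a two-agent zero-sum POSG. A variant of the ticketing domain used in [18] is a template: the objects are cities, and a recognition error replaces a city by a uniformly drawn one.

Storing the observations in the state puts $M_n$ in the usual form, with separate transition and observation tables of size $\mathrm{poly}(n)$. Every permutation of $[n]$ induces an automorphism in the sense of [18]. Two episodes lie in the same orbit of these permutations exactly when they have the same type.

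Throughout, $K\ge1$ bounds the number of object positions in an episode, including nature's draws. All total rewards lie in an interval of length $D$. Neither constant depends on $n$. In a DEC-POMDP we may restrict attention to deterministic policies, which map observation sequences to actions.

### 2.2. Slow Oscillation

**Lemma 1.** *For a DEC-POMDP template and $n\le m$, we have $|v_n-v_m|\le DK(1-n/m)$.*

*Proof.* Put $p=K(1-n/m)$. Extend an optimal policy of $M_n$ arbitrarily to $M_m$. With probability at least $1-p$ all draws lie in $[n]$, and conditionally on this the process is that of $M_n$. Hence $v_m\ge v_n-Dp$.

Conversely, take an optimal policy of $M_m$. By averaging, some $n$-element set $B\subseteq[m]$ contains all objects of the episode with probability at least $1-p$. Use the same policy in the model with object set $B$, replacing any named object outside $B$ by a fixed member of $B$. Every episode inside $B$ is at least as likely as before. The two episode distributions are thus within total variation distance $p$, so $v_n\ge v_m-Dp$. □

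## 3. When Symmetry Removes the Dependence on the Number of Objects

In this section, we treat the two favorable cases. They also show that the parameters in the main theorem are minimal.

### 3.1. POMDPs and Zero-Sum POSGs

We combine the sequence form [20] with the usual averaging argument for symmetric linear programs [6]. A similar parametric reduction appears in orbit-finite linear programming [14].

**Theorem 1.** *Given a POMDP template or a two-agent zero-sum template, one can compute an integer $n_0$ and a rational function that equals $v_n$ for all $n\ge n_0$.*

*Proof.* A POMDP is a zero-sum game with a dummy opponent. The value is the optimum of the sequence-form linear program, whose variables and constraints are indexed by local histories. This program is invariant under permutations of $[n]$. Averaging gives an optimal solution that is constant on orbits, so we may keep one variable and one constraint per orbit. For $n\ge K$ the reduced program has fixed dimensions.

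The number of ways to extend a given tuple to a tuple of a given type is zero or a falling factorial in $n$. Each draw of an object has probability $1/n$. All coefficients of the reduced program are therefore computable polynomials in $n$ and $1/n$.

In standard form, whether a set of columns is an optimal basis depends on the signs of finitely many rational functions of $n$. These signs are constant beyond a computable $n_0$. One basis is then optimal for all $n\ge n_0$, and its value is a rational function. □

### 3.2. Teams That Do Not Relay Objects

**Definition 2.** A template is *relay-free* if, for every $n$ and every joint policy, each object observed before the last action has been drawn by nature or occurs in the first joint action.

Such agents may still communicate through tags and may name any object. Every template of horizon at most two is relay-free.

**Theorem 2.** *Given a relay-free DEC-POMDP template, one can compute a constant $C$ such that $|v_n-v_m|\le C(1/n+1/m)$ for all $n,m$. In particular, $\lim v_n$ exists and is within $C/m$ of $v_m$.*

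*Proof.* By taking $C\ge DK$ we may assume $n,m\ge K$. Let $\pi$ be optimal in $M_m$. By symmetry, we may assume that its first joint action uses only objects in $[K]$.

Choose $h:[n]\to[m]$ uniformly among the maps fixing $[K]$ pointwise. Independently choose a uniform map $g:[m]\to[n]$. Define a policy $\pi'$ for $M_n$ as follows. An agent with observations $o$ computes the action of $\pi$ on $h(o)$. It leaves objects of $[K]$ unchanged. It replaces any other named object $y$ by the first object of $o$ that $h$ maps to $y$, or by $g(y)$ if there is none.

Let $x\in[n]^{dH}$ list nature's draws, and put $y=h(x)$. Except with probability $O(1/n)$, the entries of $x$ are distinct and avoid $[K]$. Given any such $x$, the tuple $y$ is uniform.

A *frame* is an observation sequence of one agent in which each position holds either an element of $[K]$ or a pointer to a draw. The number of frames is bounded. Fill every frame using $y$, and consider the actions of $\pi$ on all of them. Except with probability $O(1/n+1/m)$, the following hold.

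- The entries of $y$ are distinct and avoid $[K]$.
- No action names an entry $y_j$ to which its frame does not point. Indeed, such an action is independent of $y_j$.
- On the named objects outside $[K]$ and $y$, the map $g$ is injective and avoids $[K]$ and $x$.

We then have an injection that fixes $[K]$, sends each $y_j$ to $x_j$, and agrees with $g$ on the other named objects. On every frame it carries the action of $\pi$ to that of $\pi'$.

Since the template is relay-free, every observation sequence on which $\pi$ acts is a filled frame. By induction on the step, the two episodes have the same type and can be given the same copy instructions. Their rewards agree. Fixing the best $h$ and $g$ gives $v_n\ge v_m-C(1/n+1/m)$. Finally, exchange $n$ and $m$. □

## 4. A Spectrum Theorem with a Constant Gap

In this section, we show that a bounded number of lookups and equality checks can verify a computation of length $\mathrm{poly}(n)$.

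### 4.1. Tests

**Definition 3.** A *structure* on a finite set $U$ interprets a fixed finite list of *tables*. Each table is a map $U^j\to U$ or $U^j\to\{0,1\}$, with $j\ge0$.

A *test* is a fixed program that runs for a bounded number of steps and then accepts or rejects. It may toss rational coins, draw uniform elements of $U$, look up tables at elements it holds, and compare such elements for equality. In a *vector test*, $U$ is a finite vector space $V$ over $\mathbb F_2$, and the program may also add elements.

A vector test is given no basis and does not know the dimension. Call $L\subseteq\{2,3,\dots\}$ *admissible* if membership of $k$ can be decided nondeterministically in time $2^{O(k)}$.

**Theorem 3.** *For every admissible $L$ and $\varepsilon>0$, there are $\delta>0$ and a test, one of whose tables is a subset $W\subseteq U$, with the following properties.*

1. *If $k\in L$ and $2^k\le n<2^{k+1}$, some structure on $[n]$ with $|W|=2^k$ is always accepted.*
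2. *If a structure on $[n]$ is rejected with probability at most $\delta$, then $|W|\ge 2n/5$, and $\bigl|2^k/|W|-1\bigr|\le\varepsilon$ for some $k\in L$.*

The proof recovers first a vector space, then coordinates on it, and finally a computation. Constants in $O(\cdot)$ may depend on the test, but not on the structure or its error probability. We use five known facts.

- **F1** [5]. A map between finite abelian groups that fails additivity on an $\eta$ fraction of pairs agrees with a homomorphism outside an $O(\eta)$ fraction of points. The constant is absolute.
- **F2** [12]. Every isomorphism-closed NP class of finite relational structures is defined by an existential second-order sentence. The sentence is computable from a clocked machine for the class.
- **F3** [17]. There are polynomial-time constructible binary linear codes for all message lengths, with relative distance at least a constant $\Delta>0$.
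- **F4** [3, 9]. For every $\Delta>0$ there are $\gamma>0$ and a polynomial-time algorithm that converts a Boolean circuit into a list of 3-clauses over its inputs and auxiliary variables. Every accepted input extends to an assignment satisfying all clauses. If an input has relative distance at least $\Delta$ from every accepted input, each extension violates at least a $\gamma$ fraction.
- **F5** [2, 21]. Every admissible $L$ has a nonadaptive verifier that, given $k$, runs in time $\mathrm{poly}(k)$, uses $O(k)$ random bits, and reads $O(1)$ bits of a proof of length $2^{O(k)}$. If $k\in L$, some proof is always accepted. Otherwise every proof is rejected with probability at least $1/2$.

### 4.2. Recovering a Vector Space

Local testing of group laws is an established idea; see, for example, [11]. We prove the form that we need.

**Lemma 2.** *Let $\oplus$ be a binary operation on a nonempty finite set $W$, and let $0<\alpha\le10^{-3}$. Suppose that the identities*

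$$x\oplus(x\oplus z)=z,\qquad (x\oplus z)\oplus z=x,\qquad x\oplus(y\oplus z)=(x\oplus y)\oplus z \tag{1}$$

*hold together for at least a $1-\alpha^3$ fraction of triples. Then there are a vector space $V$ over $\mathbb F_2$, a set $X\subseteq W$, and an injection $\iota:X\to V$ such that*

$$(1-2\alpha)|W|\le|X|\le|V|\le|W|/(1-12\alpha).$$

*Moreover, for every $x\in X$, all but a $6\alpha$ fraction of $y\in W$ satisfy $y,x\oplus y\in X$ and $\iota(x\oplus y)=\iota(x)+\iota(y)$.*

*Proof.* Call $(x,y)$ associative if the third identity fails for at most an $\alpha$ fraction of $z$. Let $X$ consist of those $x$ for which the first two identities hold together for at least a $1-\alpha$ fraction of $z$, and $(x,y)$ is associative for at least a $1-\alpha$ fraction of $y$. By Markov's inequality, $X$ omits at most an $\alpha^2+\alpha\le2\alpha$ fraction of $W$.

For $x\in X$, define an involution $s_x$ of $W$ by $s_x(z)=x\oplus z$ when the first identity holds, and $s_x(z)=z$ otherwise. Let $\operatorname{dist}$ be normalized Hamming distance on permutations. It is invariant under left and right multiplication.

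Fix $x\in X$. For all but a $6\alpha$ fraction of $y$, we have $y\in X$, $s_x(y)\in X$, $s_x(y)=x\oplus y$, and $(x,y)$ associative. For these $y$,

$$\operatorname{dist}(s_xs_y,\,s_{s_x(y)})\le4\alpha .$$

Let $w$ be a word of length $\ell\ge1$ in the permutations $s_x$. Induction shows that, for all but a $6\alpha\ell$ fraction of $y$,

$$y,w(y)\in X\quad\text{and}\quad \operatorname{dist}(ws_y,\,s_{w(y)})\le4\alpha\ell. \tag{2}$$

For $\ell\le12$ this has two consequences. First, $w$ is within $48\alpha$ of a word $s_{w(y)}s_y$ of length two. Second, if $\operatorname{dist}(w,\mathrm{id})<1/2$, then $w$ fixes some $y$ satisfying (2), so $\operatorname{dist}(w,\mathrm{id})\le48\alpha$.

Hence two words of length at most six that are at distance less than $1/2$ are at distance at most $48\alpha$. This is an equivalence relation, and we let $V$ be its set of classes. Multiply classes by concatenating representatives of length at most two. The product is well defined because $96\alpha<1/2$. It is associative because both bracketings are equivalent to the concatenation of all three words. The identity is $[s_xs_x]$, and reversing a word gives its inverse. Thus $V$ is a group.

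Put $\iota(x)=[s_x]$. The required product rule follows from the case $\ell=1$ above. If $\iota(x)=\iota(x')$, then some $z$ satisfies $s_x(z)=s_{x'}(z)$ and the first two identities for both $x$ and $x'$. Therefore $x=(x\oplus z)\oplus z=x'$.

By (2) with $\ell=2$, each $g\in V$ satisfies $g\,\iota(y)=\iota(y')$ for at least $(1-12\alpha)|W|$ pairs $(y,y')\in X^2$. Each pair determines $g$, which gives the upper bound on $|V|$.

Finally, $I=\{g:g^2=1\}$ contains $\iota(X)$ and so has density above $3/4$. For $a\in I$, more than half of all $b$ satisfy $b,ab\in I$, and these commute with $a$. So $a$ is central. Then $I$ is a subgroup of density above $1/2$, and $I=V$. □

The operation $\oplus$ may be wrong at exactly the elements a test cares about, such as basis vectors. We avoid this by representing each vector as a random sum of two elements.

**Lemma 3.** *Given a vector test $\mathcal T$ and a rational $\varepsilon>0$, one can compute a test $\mathcal T'$ with a subset table $W$, and a rational $\delta>0$, with the following properties.*

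1. *If $\mathcal T$ always accepts some structure on $\mathbb F_2^k$ and $2^k\le n<2^{k+1}$, then $\mathcal T'$ always accepts some structure on $[n]$ with $|W|=2^k$.*
2. *If $\mathcal T'$ rejects a structure on $[n]$ with probability at most $\delta$, then $|W|\ge2n/5$. Moreover, for some $k$ with $\bigl|2^k/|W|-1\bigr|\le\varepsilon$, the test $\mathcal T$ rejects some structure on $\mathbb F_2^k$ with probability at most $\varepsilon$.*

*Proof.* We may assume that $\mathcal T$ never repeats a lookup, since it can compare arguments and reuse answers. The test $\mathcal T'$ makes three checks and rejects if any fails.

*Density.* Using a unary table $\tau$, check at a uniform $x$ that $\tau(\tau(x))=x$ and that $x$ or $\tau(x)$ lies in $W$. At most $2|W|$ elements pass. Thus $\delta\le1/5$ forces $|W|\ge2n/5$.

The other two checks need a bounded number $q$ of uniform elements of $W$. Draw $q$ objects in advance, and skip these checks unless all lie in $W$. Set $\delta=\alpha^3(2/5)^q$ for a small $\alpha$ to be chosen. In part 2, the checks then fail with conditional probability at most $\alpha^3$.

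*Group law.* Check (1) for a binary table $\oplus$. A value outside $W$ is read as the first argument, so that $\oplus$ is an operation on $W$.

*Simulation.* Run $\mathcal T$ with each vector represented by a pair in $W^2$, and fail if it rejects. Before every operation, *refresh* each operand $(a,b)$ to $(a\oplus r,b\oplus r)$, using a new uniform $r\in W$ for each operand. The operations are as follows.

- To draw a vector, draw a uniform pair.
- To add $(a,b)$ and $(a',b')$, form $(a\oplus a',b\oplus b')$.
- To test equality, add the operands and compare the two components of the result.
- For a Boolean table $F$, look up a table $F'$ at the list $\bar a$ of operand pairs.
- For a vector-valued table $F$, draw $r\in W$ and look up $b=F'(\bar a,r)$. Fail unless $b\in W$ and $F'(\bar a,b)=r$. Return $(r,b)$.

For part 1, identify $W$ with $\mathbb F_2^k$ and let $\tau$ match its complement into it. Let $\oplus$ be addition, and let a pair stand for its sum. Let $F'$ return the value of $F$, plus $r$ in the vector-valued case. All checks pass.

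For part 2, apply Lemma 2. Call a pair *valid* if it lies in $X^2$, and let it stand for $\iota(a)+\iota(b)$. Refresh any valid pair standing for $v$. Up to total variation distance $O(\alpha)$, the result is valid and has $\iota$-image $(u,u+v)$, where $u$ is uniform in $V$ and independent of the past. In an addition, therefore, each of $(a,a')$ and $(b,b')$ is within $O(\alpha)$ of uniform on $W^2$. So draws, additions and equality tests are simulated correctly, with valid results, up to error $O(\alpha)$.

Define a random answer to the lookup $F(v_1,\dots,v_j)$ as follows. Choose uniform $u_1,\dots,u_j\in V$, and perform the simulated lookup on the preimages of the pairs $(u_i,u_i+v_i)$. Return the resulting bit or the vector represented, using $0$ if anything is undefined. The law of this answer depends only on $F$ and $v_1,\dots,v_j$. It is within $O(\alpha)$ of the law of the simulated answer.

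For fixed $\bar a$, the map $r\mapsto b$ is injective on those $r$ that pass the lookup check. Hence the probability of passing while returning an invalid pair is at most $4\alpha$.

We can thus couple the simulation with a run of $\mathcal T$ on independent random answers. Outside an event of probability $O(\alpha)$, either the simulation fails or the runs agree. Since no lookup is repeated, the latter is a run of $\mathcal T$ on a random structure with independent entries. Some structure on $V$ is therefore rejected with probability $O(\alpha)$. Also $|V|/|W|=1+O(\alpha)$. All constants are computable, and we choose $\alpha$ small enough. □

### 4.3. Recovering Coordinates

A *system* is a finite list of symbols for multilinear maps $V^j\to V$ or $V^j\to\mathbb F_2$, with $j\ge0$, together with finitely many identities. Terms are built from these symbols, vector variables, the bits $0$ and $1$, addition, and multiplication by bits. A *solution* interprets the symbols so that the identities hold everywhere.

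As in the Hadamard-code proofs of [1], approximate checks force exact solutions.

**Lemma 4.** *Given a system, one can compute a vector test, a randomized evaluation procedure for its symbols, and $\eta_0>0$, as follows. Every solution is always accepted and is evaluated without error. If a structure is rejected with probability $\eta\le\eta_0$, there is a solution whose value at any given arguments is returned by the procedure with probability $1-O(\eta)$.*

*Proof.* Check additivity of every table in every argument at uniform points. We claim that each table $F$ is then $O(\eta)$-close to a multilinear map.

Suppose $F$ is $O(\eta)$-close to a map $F_{l-1}$ that is linear in each of its first $l-1$ arguments. Then $F_{l-1}$ fails the $l$-th check with probability $O(\eta)$. Fix the arguments after the $l$-th, and view $F_{l-1}$ as a map from $V$ to the group of $(l-1)$-linear maps. A nonzero member of this group is nonzero on at least a $2^{-(l-1)}$ fraction of inputs. So this map fails additivity with probability $O(\eta)$, on average over the fixed arguments. Replace it by a nearest homomorphism, for each choice of those arguments. By F1 this gives $F_l$, and the claim follows.

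To evaluate at $(x_1,\dots,x_j)$, draw uniform $r_1,\dots,r_j$. Add the table entries at the $2^j$ points whose $l$-th argument is $r_l$ or $x_l+r_l$. Each point is uniform, so the sum is the value of the multilinear map with probability $1-O(\eta)$.

Using this procedure, check each identity at uniform values of its variables. The multilinear maps then satisfy it with probability $1-O(\eta)$. Both sides are polynomial maps of degree at most some constant $b$. A nonzero function of degree at most $b$ over $\mathbb F_2$ is nonzero on at least a $2^{-b}$ fraction of inputs. For small $\eta$ the identity therefore holds everywhere. □

Call a family of multilinear maps on $\mathbb F_2^k$, $k\ge1$, of fixed arity *explicit* if its values on the standard basis can be computed in time $\mathrm{poly}(k)$. The next lemma defines such a family by a single system, in all dimensions at once.

**Lemma 5.** *Given clocked machines for finitely many explicit families, one can compute a system with a symbol for each, as follows. For every $k\ge1$, the given maps extend to a solution. In every solution, $V$ has some dimension $k\ge1$ and a basis in which these symbols denote the given maps.*

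*Proof.* Introduce a bilinear product $\circ$, linear maps $\rho,\rho',\kappa$, a linear form $\sigma$, and a constant vector $e$. Require $\circ$ to be commutative and associative, and require

$$x\circ x=x,\qquad \rho(x\circ y)=\rho x\circ\rho y,\qquad \rho'\rho x=x,$$

$$\sigma(e)=1,\qquad e\circ x=\sigma(e\circ x)\,e,\qquad \sigma(\rho x)=\sigma(x),$$

$$x=\kappa x+\rho\kappa x+\sigma(x)\,e.$$

A finite Boolean ring is $\mathbb F_2^k$ with the coordinatewise product. Its automorphism $\rho$ permutes the standard basis. The second line makes $e$ one of these basis vectors. By the third line, the image of $1+\rho$ has codimension at most one. This codimension is the number of cycles of $\rho$ on the basis.

Thus $e_i=\rho^ie$, for $i\in\mathbb Z_k$, enumerates the basis, and $\sigma$ is the sum of the coordinates. Conversely, these standard maps satisfy the identities for a suitable linear $\kappa$, because the image of $1+\rho$ is the space of even-weight vectors.

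Identify each $j$-linear form with its array of values on basis vectors, and hence with a $j$-ary relation on $\mathbb Z_k$. The forms

$$\sigma(x),\qquad\sigma(e\circ x),\qquad\sigma(x\circ y),\qquad\sigma(\rho x\circ y)$$

represent the full set, zero, equality and cyclic successor. Terms can add arrays, permute their indices and form tensor products.

We can also identify two indices. Given a multilinear term $A(x,y,\bar u)$, add a symbol $\hat A$ and the identities

$$\hat A(e,x,y,\bar u)=A(x,y,\bar u),\qquad \hat A(\rho t,x,y,\bar u)=\hat A(t,\rho x,\rho y,\bar u).$$

Their unique solution is $\hat A(e_l,e_i,e_j,\bar u)=A(e_{i+l},e_{j+l},\bar u)$. So the term $\hat A(t,e,e,\bar u)$ represents the diagonal of $A$.

A quantifier-free formula $\psi$ is a polynomial over $\mathbb F_2$ in its atomic formulas. Each monomial is obtained from a tensor product by identifying indices, with factors $\sigma$ for unused variables. The array of $\neg\psi$ is therefore represented by a term. Setting this term to zero expresses $\forall\bar i\,\psi(\bar i)$.

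Quantifiers can be removed from the inside out. For a subformula $\exists j\,\psi(\bar i,j)$ with $\psi$ quantifier-free, add a relation $P$ satisfying

$$P(\bar i,0)\leftrightarrow\psi(\bar i,0),\qquad P(\bar i,j+1)\leftrightarrow P(\bar i,j)\vee\psi(\bar i,j+1)\quad(j+1\ne0).$$

Replace the subformula by a new relation required to equal $P(\bar i,j)$ whenever $j+1=0$. These are all universal conditions. Hence every existential second-order sentence can be imposed by adding symbols and identities.

Consider the structures isomorphic to some $\mathbb Z_k$ with zero, successor and the arrays of the given forms. This class is in NP, so F2 supplies the required sentence. A vector-valued map $F$ is handled through the form $\sigma(F(\bar x)\circ y)$. □

### 4.4. Verifying a Computation

Explicit multilinear maps hold only $\mathrm{poly}(k)$ bits. We now use them to check a proof of length $2^{O(k)}$.

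**Lemma 6.** *For every admissible $L$ there are a vector test and $\eta_1>0$ as follows. If $k\in L$, some structure on $\mathbb F_2^k$ is always accepted. Otherwise every structure on $\mathbb F_2^k$ is rejected with probability greater than $\eta_1$.*

*Proof.* Take the verifier from F5. For a constant $c$, its random strings and proof addresses can be written as elements of $V^c$, where $V=\mathbb F_2^k$. Let $\Phi_k:V^c\to V^{c'}$ map a random string to the queried addresses and the truth table of the decision. Each bit of this truth table is written as a zero or nonzero vector. Here $c'$ is constant and $\Phi_k$ is computable in time $\mathrm{poly}(k)$.

Let $\mathrm{Enc}$ be a code from F3. Apply F4 to a polynomial-size circuit accepting exactly the words $\mathrm{Enc}(r,\Phi_k(r))$.

Put $k'=2^{\lfloor\log_2k\rfloor}$. Choose a constant $b$ such that, for all $k\ge2$, there are at most $(k')^b$ clauses and at most $(k')^b$ auxiliary variables. Repeat the clause list cyclically to length $(k')^b$. This reduces the weight of a clause by at most half. Index clauses and auxiliary variables by $b$-tuples from $\{e_0,\dots,e_{k'-1}\}$.

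Apply Lemmas 5 and 4 to the following explicit families, taking unspecified basis values to be zero.

- The maps $\circ$ and $\sigma$, and the bit stating that $k\ge2$. We add an identity requiring this bit to be $1$.
- The linear map $\mathrm{bin}$ sending $e_i$ to the binary expansion of $i$, least significant bit first.
- The linear map $\mathrm{low}$ that keeps the first $\log_2k'$ coordinates and sets the others to zero.
- For each of the three literal positions, $b$-linear maps sending a clause index to the sign of that literal, to a bit saying whether its variable is auxiliary, and to the components of the index of that auxiliary variable.
- For each literal position, $c+c'$ forms of arity $b+1$. Each takes a clause index and one component of $(r,u)\in V^{c+c'}$. When the variable is a circuit input, their sum is its value on $\mathrm{Enc}(r,u)$. Such forms exist because the code is linear.

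We add three checks, using new tables $g,G,A,B$. Suppose the whole test rejects with a small probability $\eta$. Then $k\ge2$, and in some basis each map above is evaluated at any arguments with error $O(\eta)$. We work in this basis.

*Sampling an index.* Draw $x,z\in V$ and put $y=g(x)$. Check that

$$\sigma(y)=1,\qquad y\circ z\in\{0,y\},\qquad \mathrm{bin}(y)=\mathrm{low}(x).$$

A vector of even weight fails the first condition. A vector of weight at least three fails the second with probability at least $3/4$. Exactly one basis vector satisfies the third. So, outside an $O(\eta)$ fraction of $x$, the vector $g(x)$ is the basis vector numbered by $\mathrm{low}(x)$. Thus $b$ calls to $g$ produce a clause index within $O(\eta)$ of uniform.

*Checking the addresses.* Draw $r\in V^c$ and look up $G(r)\in V^{c'}$. Sample a clause as above and check that it is satisfied. Read its input variables from $\mathrm{Enc}(r,G(r))$ using the forms. Read an auxiliary variable with index $\bar y$ as the bit $A(r,\bar y)$.

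If $G(r)\ne\Phi_k(r)$, the encoded input has distance at least $\Delta$ from every accepted input. The check then fails with probability at least $\gamma/2-O(\eta)$. Hence $G=\Phi_k$ outside an $O(\eta)$ fraction of inputs.

*Reading the proof.* Draw $r$, read the table $B:V^c\to\{0,1\}$ at the addresses in $G(r)$, and apply the truth table in $G(r)$. If $k\notin L$, this rejects with probability at least $1/2-O(\eta)$. That is a contradiction for $\eta$ at most a suitable constant $\eta_1$.

If $k\in L$, use a true solution, the intended $g$, the table $G=\Phi_k$, satisfying auxiliary assignments, and a correct proof. No check ever fails. □

*Proof of Theorem 3.* Apply Lemma 3 to the test of Lemma 6, with a rational accuracy below both $\varepsilon$ and $\eta_1$. □

## 5. The Values of Fully Symmetric DEC-POMDPs

In this section, we turn tests into planning problems and prove the main theorem.

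### 5.1. Encoding a Test as a DEC-POMDP

A *scored test* also outputs a rational score $Y\in[0,1]$. Given a rational $\lambda\ge0$, let $u_n$ be the maximum of $\mathbb E[Y]-\lambda\Pr[\text{reject}]$ over structures on $[n]$. Let $l_n$ be the maximum of $\mathbb E[Y]$ over structures that are never rejected, or $-\infty$ if there are none. We use the two-prover consistency check of [13].

**Lemma 7.** *Given a scored test and $\lambda$, one can compute a two-agent DEC-POMDP template of horizon three with $l_n\le v_n\le u_n$ for all $n$. Given also a rational $\varepsilon>0$, one can compute a two-agent template with total reward in $[0,1]$ and $l_n\le v_n\le\max(u_n,0)+\varepsilon$.*

*Proof.* Assume that the test makes all random choices first and then performs exactly $q\ge1$ lookups. Put $\Lambda=q(\lambda+1)$. The template has three steps, and actions not mentioned are ignored.

1. Nature makes the random choices, stores them in the state, and shows them to agent 1.
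2. Agent 1 announces $q$ answers. Nature runs the test with these answers and chooses one lookup uniformly. It shows agent 2 only the table name and arguments of that lookup.
3. Agent 2 answers it. The round *fails* if the two agents' answers differ or the run rejected. The reward is $Y$, minus $\Lambda$ in case of failure.

The run depends only on the type of the random choices and answers, and every lookup argument is copied from them. So this is a template. If both agents answer from a structure that is never rejected, they receive its expected score. Hence $v_n\ge l_n$.

Conversely, a deterministic policy of agent 2 defines a structure. Fix the random choices of step 1. If agent 1 answers according to this structure, the reward is at most $Y-\lambda\mathbf 1[\text{reject}]$ for the true run. Otherwise, the first wrong answer is selected with probability $1/q$, and the expected reward is at most $1-\Lambda/q=-\lambda$. This is again at most the quantity for the true run. Hence $v_n\le u_n$.

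For the second template, play up to $t$ rounds with fresh randomness, stopping after the first failure. Pay $Y/t$ for each round played, with no penalty. The lower bound is unchanged. Conditionally on the entire past, the policies in a round are policies for the one-round template, so that round has $\mathbb E[Y]\le u_n+\Lambda\Pr[\text{fail}]$. At most one round fails. Summing gives $v_n\le\max(u_n,0)+\Lambda/t$, and we take $t\ge\Lambda/\varepsilon$. □

Nature may also assign the two roles by a fair coin seen by both agents. The value is unchanged, and exchanging the agents becomes an inter-agent automorphism in the sense of [18].

### 5.2. The Characterization

**Definition 4.** A function $f:\mathbb N\to[0,1]$ is *slowly oscillating* if $f(m)-f(n)\to0$ whenever $n\to\infty$ and $m/n\to1$. It is *NP-approximable* if, for every $\varepsilon>0$, some nondeterministic $\mathrm{poly}(n)$-time machine with rational outputs has its largest output within $\varepsilon$ of $f(n)$ for all large $n$.

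**Theorem 4.** *For $f:\mathbb N\to[0,1]$, the following are equivalent.*

- **(a)** *For every $\varepsilon>0$, some DEC-POMDP template has $|v_n-f(n)|\le\varepsilon$ for all large $n$.*
- **(b)** *Statement (a) holds with two agents and horizon three. The rewards may depend on $f$ and $\varepsilon$.*
- **(c)** *Statement (a) holds with two agents and total reward in $[0,1]$. The horizon may depend on $f$ and $\varepsilon$.*
- **(d)** *The function $f$ is slowly oscillating and NP-approximable.*

*Proof.* Each of (b) and (c) implies (a). Assume (a). Slow oscillation follows from Lemma 1. For a fixed template, a joint policy has size $\mathrm{poly}(n)$ and can be evaluated exactly in time $\mathrm{poly}(n)$. Guessing a policy and printing its value shows that $f$ is NP-approximable.

Now assume (d), and let $1/\varepsilon$ be a positive integer. We construct a scored test with

$$f(n)-4\varepsilon\le l_n\le u_n\le f(n)+4\varepsilon \tag{3}$$

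for all large $n$. Since $\varepsilon$ is arbitrarily small, Lemma 7 then gives (b) and (c). The test will certify that $|W|$ is close to some $2^k$, and will estimate the density of $W$ by sampling. Together, these locate $n$ up to a factor near one.

Take a machine approximating $f$ within $\varepsilon$. Clip its outputs to $[0,1]$ and round them down to multiples of $\varepsilon$. Its largest output $\tilde f(n)$ is within $2\varepsilon$ of $f(n)$ for large $n$.

Choose $0<\beta<1$ such that $|f(m)-f(n)|\le\varepsilon$ whenever $n$ is large and $|m/n-1|\le\beta$. Put $\theta=\beta/20$. Choose $t$ such that $t$ independent samples estimate any probability to within $\theta$, except with probability at most $\varepsilon$.

A *claim* is a list $c=(c_j)$ of multiples of $\varepsilon$ in $[0,1]$, indexed by the integers $t/3\le j\le t$. There are finitely many claims. Define

$$m_j(k)=\lceil 2^kt/j\rceil,\qquad L_c=\{k\ge2:\ c_j\le\tilde f(m_j(k))\text{ for all }j\}.$$

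Since $m_j(k)\le3\cdot2^k$, each $L_c$ is admissible. Apply Theorem 3 to each $L_c$ with accuracy $\theta$. Let $\delta>0$ be a rational lower bound on the resulting thresholds, and put $\lambda=1/\delta$.

The scored test reads a claim $c$ from Boolean tables of arity zero. It runs the test for $L_c$ and adopts its verdict. It then draws $t$ new objects and counts the number $j$ lying in that test's set $W$. The score is $c_j$, or $0$ if $j<t/3$.

Suppose that $p=|W|/n\ge2/5$ and $\bigl|2^k/|W|-1\bigr|\le\theta$. With probability at least $1-\varepsilon$ we have $|j/t-p|\le\theta$. In that event $j\ge t/3$, and

$$\frac{2^kt}{jn}=\frac{2^k}{|W|}\cdot\frac{p}{j/t}$$

is within $5\theta$ of $1$. For large $n$, it follows that $|m_j(k)/n-1|\le\beta$, and hence

$$|\tilde f(m_j(k))-f(n)|\le3\varepsilon. \tag{4}$$

For the lower bound in (3), take $k=\lfloor\log_2n\rfloor$ and $c_j=\tilde f(m_j(k))$. Then $k\in L_c$, and Theorem 3 gives a structure with $|W|=2^k$ that is never rejected. By (4), its expected score is at least $f(n)-4\varepsilon$.

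For the upper bound, consider any structure, with claim $c$. If it is rejected with probability above $\delta$, then $\mathbb E[Y]-\lambda\Pr[\text{reject}]<0$. Otherwise Theorem 3 provides $k\in L_c$ for which (4) holds with probability at least $1-\varepsilon$. Since $c_j\le\tilde f(m_j(k))$, the expected score is at most $f(n)+4\varepsilon$. □

For example, $f(n)=\sin^2(\log n)$ satisfies (d). The value can therefore oscillate forever as interchangeable objects are added. By Theorems 1 and 2, values converge with one agent or with horizon at most two. Both parameters in (b) are thus minimal.

### 5.3. Computational Complexity

We first show that solving small instances gives no general guarantee about large ones.

**Corollary 1.** *Given a Turing machine, one can compute a two-agent DEC-POMDP template of horizon three as follows. If the machine halts, then $v_n=1$ for all large $n$. Otherwise $v_n=0$ for every $n$. Hence no algorithm approximates $\lim v_n$ to within $1/3$, even when the limit is promised to exist.*

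*Proof.* The bit stating that the machine halts within $k$ steps is an explicit family of arity zero. Apply Lemma 5, and add an identity requiring this bit to be $1$. Lemmas 4 and 3 compute a test and a number $\delta>0$. If the machine halts, then for every large $n$ some structure is always accepted. Otherwise every structure is rejected with probability above $\delta$.

Add a Boolean table of arity zero. If it is $0$, accept with score $0$. If it is $1$, run the test with score $1$. Apply Lemma 7 with $\lambda=1/\delta$. □

This proof does not use F3–F5. With the second part of Lemma 7, total rewards lie in $[0,1]$ and the nonhalting case has $v_n\le\varepsilon$, at a horizon depending on the machine and on $\varepsilon$.

Next we fix the template, so that the only input is $n$. Time $\mathrm{poly}(n)$ is enough to write out $M_n$. The classes 2EXP and N2EXP are deterministic and nondeterministic time $2^{2^{\mathrm{poly}}}$.

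**Corollary 2.**

1. *The value of every fixed DEC-POMDP template can be approximated to every fixed additive accuracy in deterministic time $\mathrm{poly}(n)$ if and only if every admissible set can be decided in deterministic time $2^{O(k)}$.*
2. *There is a single two-agent template of horizon three whose value cannot be approximated to within $1/3$ in deterministic time $2^{\mathrm{polylog}(n)}$, unless 2EXP = N2EXP. The same holds for a single two-agent template of some fixed horizon with total reward in $[0,1]$.*

*Proof.* For a nonempty admissible $L$, put

$$f_L(n)=\max\Bigl(0,\ 1-\min_{k\in L}|k-\log_2n|\Bigr).$$

This function is slowly oscillating. It is NP-approximable, by guessing a nearby $k$ and a certificate of membership. Theorem 4 gives templates of both stated kinds such that, for large $k$, we have $v_{2^k}\ge0.9$ if $k\in L$, and $v_{2^k}\le0.1$ otherwise. An approximation within $1/3$ therefore decides $L$. This proves one direction of part 1.

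For the other direction, fix a template and a large integer $b$. Given $n$, put $k=\lfloor\log_2n\rfloor$. Take the largest $m\le n$ of the form $\lfloor a2^k/b\rfloor$, with $a$ an integer and $b\le a<2b$. By Lemma 1, $|v_n-v_m|=O(1/b+1/n)$. For each $a$ and each threshold $c$ in a fixed finite grid, the set

$$\{k\ge2:\ v_{\lfloor a2^k/b\rfloor}\ge c\}$$

is admissible. Deciding these finitely many sets approximates $v_n$ in time $\mathrm{poly}(n)$.

For part 2, padding gives an N2EXP-complete language decidable nondeterministically in time $2^{2^\ell}$ on words of length $\ell$. Let $L$ consist of the integers with binary expansion $1w$, where $w$ is a nonempty word of this language. Then $L$ is admissible. An approximation algorithm running in time $2^{\mathrm{polylog}(n)}$ would decide the language in time $2^{\mathrm{poly}(k)}=2^{2^{O(\ell)}}$. □

## 6. Conclusion

We have determined, up to arbitrarily small error for large $n$, which value sequences arise in fixed-horizon DEC-POMDP templates with $n$ interchangeable objects. For one agent, for two opposed agents, and for relay-free teams, the behavior at large $n$ can be computed or approximated from the template. Once one agent can relay objects to another, slow oscillation and NP-approximability are the only restrictions. The agents break the symmetry themselves, and the reward can force their conventions to contain a long computation. Under the assumption of Corollary 2, no method of exploiting automorphisms gives polynomial-time approximation for all such teams, even though the number of history orbits is constant.

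Two questions remain. Our characterization uses either large penalties or a longer fixed horizon, and we do not know whether it holds with horizon three and total reward in $[0,1]$ simultaneously. We also do not know which sequences arise when every action and observation names at most one object.

## References

[1] Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. Journal of the ACM 45 (3), 501–555.

[2] Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., Vadhan, S., 2005. Short PCPs verifiable in polylogarithmic time. In: Proceedings of the 20th IEEE Conference on Computational Complexity. pp. 120–134.

[3] Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., Vadhan, S., 2006. Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM Journal on Computing 36 (4), 889–974.

[4] Bernstein, D. S., Givan, R., Immerman, N., Zilberstein, S., 2002. The complexity of decentralized control of Markov decision processes. Mathematics of Operations Research 27 (4), 819–840.

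[5] Blum, M., Luby, M., Rubinfeld, R., 1993. Self-testing/correcting with applications to numerical problems. Journal of Computer and System Sciences 47 (3), 549–595.

[6] Bödi, R., Herr, K., Joswig, M., 2013. Algorithms for highly symmetric linear and integer programs. Mathematical Programming 137, 65–90.

[7] Bowen, L., Chapman, M., Lubotzky, A., Vidick, T., 2024. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[8] Bowen, L., Chapman, M., Vidick, T., 2024. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[9] Dinur, I., 2007. The PCP theorem by gap amplification. Journal of the ACM 54 (3), Article 12.

[10] Doshi, F., Roy, N., 2008. The permutable POMDP: fast solutions to POMDPs for preference elicitation. In: Proceedings of AAMAS. pp. 493–500.

[11] Ergün, F., Kannan, S., Kumar, S. R., Rubinfeld, R., Viswanathan, M., 2000. Spot-checkers. Journal of Computer and System Sciences 60 (3), 717–751.

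[12] Fagin, R., 1974. Generalized first-order spectra and polynomial-time recognizable sets. In: Complexity of Computation, SIAM-AMS Proceedings 7. pp. 43–73.

[13] Fortnow, L., Rompel, J., Sipser, M., 1994. On the power of multi-prover interactive protocols. Theoretical Computer Science 134 (2), 545–557.

[14] Ghosh, A., Hofman, P., Lasota, S., 2023. Orbit-finite linear programming. In: Proceedings of LICS.

[15] Jaeger, M., 2015. Lower complexity bounds for lifted inference. Theory and Practice of Logic Programming 15 (2), 246–263.

[16] Jones, N. D., Selman, A. L., 1974. Turing machines and the spectra of first-order formulas. Journal of Symbolic Logic 39 (1), 139–150.

[17] Justesen, J., 1972. A class of constructive asymptotically good algebraic codes. IEEE Transactions on Information Theory 18 (5), 652–656.

[18] Kang, B. K., Kim, K.-E., 2012. Exploiting symmetries for single- and multi-agent partially observable stochastic domains. Artificial Intelligence 182–183, 32–57.

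[19] Karabulut, N. N., Braun, T., 2026. The curious case of exploding DecPOMDPs: Containing the fire through policy counting. arXiv:2608.17749.

[20] Koller, D., Megiddo, N., von Stengel, B., 1994. Fast algorithms for finding randomized strategies in game trees. In: Proceedings of STOC. pp. 750–759.

[21] Mie, T., 2009. Short PCPPs verifiable in polylogarithmic time with O(1) queries. Annals of Mathematics and Artificial Intelligence 56, 313–338.

[22] Rabinovich, Z., Goldman, C. V., Rosenschein, J. S., 2003. The complexity of multiagent systems: The price of silence. In: Proceedings of AAMAS. pp. 1102–1103.
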